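\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\PP}{\mathsf P}
\DeclareMathOperator{\MI}{\mathsf I}
\DeclareMathOperator{\dist}{dist}

\title{How Many Signals Does Full Implementation Need\\ in Nonatomic Potential Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

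\begin{document}
\maketitle

\begin{abstract}
Direct recommendations achieve full implementation in nonatomic games with a strictly concave potential. We ask how many signals per population are needed without concavity. The number of populations is unrestricted, implementation is required up to an arbitrarily small error, and each action is assumed to be dominant in some state. We show that an outcome of a potential game is fully implementable if and only if no garbling of the actions raises its expected potential. In that case, $n$ signals can make the equilibrium unique and bring its outcome within $O(1/n)$ of the target. This rate is optimal, already with two actions and two states. When the state shifts a given potential by a linear term, concavity is exactly what makes direct recommendations sufficient: for every nonconcave potential and every $n$, there is such a game in which no outcome at all can be fully implemented with $n$ signals.

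\medskip\noindent\textsc{Keywords}: information design, full implementation, nonatomic games, potential games, revelation principle, communication complexity.
\end{abstract}

\section{Introduction}\label{se:intro}

A designer who can select the equilibrium needs only one signal for each action, by the revelation principle. A designer who wants \emph{all} equilibria to produce her target usually needs many more. \citet{KST} found a notable exception. In a nonatomic game with a strictly concave potential, every Bayes correlated Wardrop equilibrium can be fully implemented, at least approximately, by dividing the players into finitely many populations and recommending an action to each.

Two features of their model could be responsible for this. One is concavity. The other is that a continuum of players can be divided into as many populations as the designer wishes. Even with two signals per population, the joint distribution of signals can be arbitrarily intricate, so one may hope that many populations can replace many signals. This paper asks whether they can. How many signals per population does full implementation need, when the number of populations is free?

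We consider potential games with any finite number of actions, in which each action is strictly dominant in some state. Payoffs are continuous, and no complementarity or monotonicity is assumed. Throughout, an outcome is called fully implementable if all equilibrium outcomes can be brought arbitrarily close to it. We obtain three results.

First, we determine what can be fully implemented and bound the number of signals required (Theorem~\ref{th:upper}). A \emph{garbling} moves a fixed fraction of the users of each action to each other action, in the same way in all circumstances. An outcome is fully implementable if and only if no garbling raises its expected potential. For such an outcome and all large $n$, there is an information structure with $n$ signals per population whose equilibrium is unique and whose outcome is within $O(1/n)$ of the target. The usual obedience constraints are the first-order version of the garbling condition, which is why they suffice under concavity.

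Second, populations cannot replace signals (Theorem~\ref{th:dichotomy}). Fix a potential $\Phi$, and consider the games in which the state adds a linear term to $\Phi$. If $\Phi$ is concave, direct recommendations implement everything that is fully implementable. If $\Phi$ is not concave, then for every $n$ there is a game in the class in which \emph{no} outcome is implementable with $n$ signals. Thus there is no potential for which direct recommendations fail but some larger fixed alphabet works throughout the class.

Third, the rate $1/n$ cannot be improved (Theorem~\ref{th:lower}). Consider one game of the above form with Lipschitz payoffs. Suppose that the target is a constant flow with full support that maximizes the average potential. If the set of maximizers is disconnected, or has a hole of higher dimension, the error decreases at most polynomially in $n$. If one maximizer is a strict equilibrium, the error is of order exactly $1/n$. This happens in the platform game discussed by \citet{KST}, with a suitable random outside option.

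\subsection{Related Literature}

Nonatomic potential games are studied by \citet{San}, and information structures with finitely many populations by \citet{WAO}. Bayes correlated Wardrop equilibrium, the nonatomic version of the concept of \citet{BM}, is due to \citet{KSTmor}. Our starting point is \citet{KST}, who fully implement outcomes when the potential is strictly concave, and expected total payoffs when it is concave. They need no dominance states, and their implementation is exact for finitely supported outcomes with rational flows. Our results do not subsume these two features.

The closest characterization is that of \citet{MOT}, for supermodular games with two actions and finitely many players. With dominance states, they describe full implementation by sequential obedience and its reverse, which become coalitional conditions in potential games. \citet{MOTgg} implement the optimal outcome with a continuum of players by means of global games, and \citet{FC} study threshold policies, again with two actions and complementarities. The garbling condition extends the coalitional conditions to nonatomic potential games with many actions and arbitrary externalities. Other work on adversarial equilibrium selection includes \citet{MPT}, \citet{Hos}, \citet{IP}, and \citet{LSZ}, the last of which also considers policies of bounded depth in a game of regime change. We know of no earlier lower bound on the number of signals that holds for an unrestricted number of asymmetrically informed populations.

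Several ingredients of the proofs are borrowed. The necessity argument, that a maximizer of the expected potential is an equilibrium under any information structure, is the one used by \citet{Ui}. Our information structure uses overlapping levels, as in \citet{Rub} and in global games \citep{FMP}. In the absence of complementarities we replace iterated dominance by a comparison between an equilibrium and its shift by one level. This is a discrete relative of the Hamiltonian argument of \citet{HS} for perfect foresight dynamics, whose link with incomplete information is developed by \citet{Tak}. A similar shift appears in coding theory \citep{YJNP}. The lower bounds combine a deformation argument from critical point theory \citep{AR} with the chain-rule method for one-way communication \citep[see][]{FX}.

\subsection{Organization of the Paper}

Section~\ref{se:model} sets up the model and Section~\ref{se:examples} gives two examples. Section~\ref{se:upper} contains the characterization and the upper bound. Section~\ref{se:lower} contains the dichotomy and the lower bounds.

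\subsection{Notation}

For a compact set $Z$, $\Delta(Z)$ is the set of Borel probability measures on $Z$, and $\delta_z$ is the point mass at $z$. For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries, $\|\cdot\|_2$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The identity matrix is $I$ and the unit vectors are $e_a$. Mutual information, in natural units, is denoted by $\MI$.

\section{The Model}\label{se:model}

There is a unit mass of players and a finite action set $\A$ with $|\A|\ge2$. The set of \emph{flows} is $\Y=\Delta(\A)$.

\begin{definition}
A \emph{potential game} $\Gamma$ consists of a finite set of states $\Theta$, a prior $p\in\Delta(\Theta)$ with full support, and, for each $\theta$, a function $\Phi_\theta$ that is continuously differentiable on a neighborhood of $\Y$. The payoff of action $a$ is $u_a(y,\theta)=\partial\Phi_\theta(y)/\partial y_a$. The game has \emph{dominance states} if for every $a$ there is a state $\theta_a$ such that $u_a(y,\theta_a)>u_b(y,\theta_a)$ for all $y\in\Y$ and $b\ne a$.
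\end{definition}

Let $p_0=\min_\theta p(\theta)$ and $\bar u=\max_{a,y,\theta}|u_a(y,\theta)|$, so that each $\Phi_\theta$ is $\bar u$-Lipschitz on $\Y$. Let $\omega$ be a concave nondecreasing modulus of continuity, for the norm $\|\cdot\|$, common to all the functions $u_a(\cdot,\theta)$.

An \emph{information structure} $\I$ consists of finitely many populations $k$, with sizes $\gamma^k>0$ that sum to one, a finite set of types $\mathcal T^k$ for each, and a joint distribution of the state $\theta$ and the type profile $\tau=(\tau^k)_k$ under which $\theta$ has law $p$. All members of population $k$ observe $\tau^k$. We say that $\I$ \emph{has $n$ signals} if $|\mathcal T^k|\le n$ for all $k$. It is \emph{direct} if $\mathcal T^k=\A$ for all $k$.

A \emph{profile} $x$ specifies the shares $x^k(\tau^k)\in\Y$ in which each population divides itself among the actions at each of its types. The set $X$ of profiles is compact and convex. A profile generates the random flow
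\[
Y^x=\sum_k\gamma^kx^k(\tau^k).
\]

\begin{definition}
A profile $x$ is a \emph{Bayesian Wardrop equilibrium} (BWE) if, for all $k$ and $t\in\mathcal T^k$, the vector $x^k(t)$ is supported on the actions $b$ that maximize
\begin{equation}\label{eq:payoff}
\E\big[\ind\{\tau^k=t\}\,u_b(Y^x,\theta)\big].
\end{equation}
\end{definition}

The partial derivative of the expected potential
\[
\Pi(x)=\E\,\Phi_\theta(Y^x)
\]
with respect to $x^k_b(t)$ is $\gamma^k$ times \eqref{eq:payoff}. Hence the BWE are the profiles that satisfy the first-order conditions for maximizing $\Pi$ on $X$. In particular, every maximizer of $\Pi$ is a BWE.

An \emph{outcome} is a map $\mu\colon\Theta\to\Delta(\Y)$. We identify it with the measure $p(\theta)\mu(\mathrm dy\mid\theta)$ on $\Theta\times\Y$. The outcome $\mu^x$ of a profile is the law of $(\theta,Y^x)$. The distance between two outcomes is
\[
d(\mu,\mu')=\sup_\psi\Big|\int\psi\,\mathrm d\mu-\int\psi\,\mathrm d\mu'\Big|\le 2,
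\]
where $\psi(y,\theta)$ ranges over the functions that are $1$-Lipschitz in $y$.

\begin{definition}
The \emph{error with $n$ signals} of an outcome $\mu$ is
\[
\varepsilon_n(\mu)=\inf_{\I\text{ with $n$ signals}}\ \ \sup_{x\text{ BWE of }(\Gamma,\I)}d(\mu^x,\mu).
\]
The outcome is \emph{fully implementable} if $\varepsilon_n(\mu)\to0$, and \emph{implementable with $n$ signals} if $\varepsilon_n(\mu)=0$. It is \emph{directly implementable} if, for every $\varepsilon>0$, some direct information structure has obedience as its only BWE, with an outcome within $\varepsilon$ of $\mu$.
\end{definition}

A \emph{garbling} is a stochastic matrix $M=(M_{ab})_{a,b\in\A}$. It turns the flow $y$, written as a row vector, into $yM$. For a finite nonnegative measure $\rho$ on $\Theta\times\Y$, define
\[
\Psi^\rho(M)=\int\Phi_\theta(yM)\,\mathrm d\rho,
\qquad
F^\rho_{ab}(M)=\frac{\partial\Psi^\rho(M)}{\partial M_{ab}}=\int y_a\,u_b(yM,\theta)\,\mathrm d\rho .
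\]

\begin{definition}
The measure $\rho$ is \emph{garbling-proof} if $\Psi^\rho(M)\le\Psi^\rho(I)$ for every garbling $M$.
\end{definition}

Nonnegative combinations of garbling-proof measures are garbling-proof. The point mass at $(\theta,y)$ is garbling-proof whenever $y$ maximizes $\Phi_\theta$.

An outcome $\mu$ is a \emph{Bayes correlated Wardrop equilibrium} (BCWE) if $F^\mu_{aa}(I)\ge F^\mu_{ab}(I)$ for all $a,b$. These are the first-order conditions for $I$ to maximize $\Psi^\mu$. So every garbling-proof outcome is a BCWE, and the two notions coincide when every $\Phi_\theta$ is concave.

\section{Examples}\label{se:examples}

The first example exhibits the rate $1/n$. The second solves a design problem with three actions.

\begin{example}[A platform with an uncertain outside option]\label{ex:platform}
We add uncertainty to the game of \citet{MSS}, which is Example~3.1 in \citet{KST}. When a share $z$ of the players joins a platform, joining yields $\min\{4z,4-4z\}$. Staying out yields $\theta\in\{-1,3\}$, so each action is dominant in one state. Let $\bar\theta\in(0,2)$ be the mean of $\theta$.

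Without information, the equilibria are $z=0$, $z=\bar\theta/4$, and $z^*=1-\bar\theta/4$. Let $\mu$ be the outcome in which the share is $z^*$ in both states. It is always a BCWE. A constant flow can be garbled into any other constant flow, so $\mu$ is garbling-proof if and only if $z^*$ maximizes the average potential
\[
\int_0^z\big(\min\{4s,4-4s\}-\bar\theta\big)\,\mathrm ds .
\]
The local maximizers are $0$ and $z^*$, with values $0$ and $1-\bar\theta+\bar\theta^2/8$. By Theorem~\ref{th:upper}, $\mu$ is fully implementable if and only if $\bar\theta\le4-2\sqrt2$. At $\bar\theta=4-2\sqrt2$ we have $z^*=1/\sqrt2$, and Theorems~\ref{th:upper} and~\ref{th:lower} give constants $c,C>0$ such that
\[
\frac cn\le\varepsilon_n(\mu)\le\frac Cn\qquad\text{for all }n .
\]
\end{example}

\begin{example}[Competing standards]
Let $\A=\Theta=\{1,2,3\}$, $p=(1/5,2/5,2/5)$, and $u_a(y,\theta)=y_a+2\cdot\ind\{\theta=a\}$. The potential is $\frac12\|y\|_2^2+2y_\theta$. The designer wants to maximize the expected share of standard~$1$. Its universal adoption is an equilibrium without information, so she obtains $1$ if she can select the equilibrium.

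The garbling that moves all users of $1$ to $b\ne1$ changes the potential by
\[
y_1y_b+2y_1\big(\ind\{\theta=b\}-\ind\{\theta=1\}\big).
\]
A garbling-proof outcome therefore has $\E[y_1\ind\{\theta=b\}]\le\E[y_1\ind\{\theta=1\}]\le1/5$, so $\E y_1\le3/5$. To attain this bound, let everybody adopt $1$ in state $1$. In state $b\neq1$, let everybody adopt $1$ or everybody adopt $b$, with equal probabilities. Each realized flow maximizes the conditional expected potential given that flow, so this outcome is garbling-proof. By Corollary~\ref{co:value}, the designer's value under adversarial selection is $3/5$.
\end{example}

\section{Full Implementation without Concavity}\label{se:upper}

\begin{theorem}\label{th:upper}
Let $\Gamma$ be a potential game with dominance states. An outcome is fully implementable if and only if it is garbling-proof. Moreover, there is a constant $C$, depending only on $\Gamma$, such that for every garbling-proof outcome $\mu$ and every $n\ge C$, some information structure with $n$ signals has a unique BWE $x$, and $d(\mu^x,\mu)\le C/n$.
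\end{theorem}

The constant does not depend on the modulus of continuity $\omega$. Irregular payoffs are paid for with more populations, not with more signals.

In the construction, each population receives a recommendation and a level. The lowest levels obey because they consider a dominance state likely. In equilibrium, no level gains by imitating the level just below it. The sum of these incentive constraints telescopes to the gain in potential from a single garbling, which is not positive. A small additional reward for obedience, decreasing with the level, then excludes any disobedience.

We use two elementary lemmas. For a garbling $M$, let
\[
D(M)=\sum_a(1-M_{aa})=\tfrac12\|M-I\|.
\]
Say that $M$ is an \emph{$\alpha$-reply} to a matrix $P$ if $M_{ab}>0$ implies $P_{ab}\ge\max_{b'}P_{ab'}-\alpha$.

\begin{lemma}\label{le:reply}
If $M$ is an $\alpha$-reply to $P$, then $\langle P,M-M'\rangle\ge-\alpha\big(D(M)+D(M')\big)$ for every garbling $M'$.
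\end{lemma}

\begin{proof}
The rows of $M-M'$ sum to zero, so we may assume that each row of $P$ has maximum $0$. Negative entries of $M-M'$ then contribute nonnegative terms. Positive entries are multiplied by numbers that are at least $-\alpha$, and they sum to $\frac12\|M-M'\|\le D(M)+D(M')$.
\end{proof}

\begin{lemma}\label{le:sampling}
Suppose that there are $R$ populations of equal size, whose types are independent conditionally on a random variable $\zeta$. For a profile $x$, let $\bar Y=\E[Y^x\mid\zeta]$. Then $\E\|Y^x-\bar Y\|\le\sqrt{|\A|/R}$, and replacing $Y^x$ by $\bar Y$ changes \eqref{eq:payoff} by at most $\omega(\sqrt{|\A|/R})$.
\end{lemma}

\begin{proof}
Conditional independence gives $\E\|Y^x-\bar Y\|_2^2\le1/R$. The first bound follows by the Cauchy--Schwarz inequality, and the second by Jensen's inequality for $\omega$.
\end{proof}

For the rest of this section, fix $\kappa>0$ such that $u_a(y,\theta_a)-u_b(y,\theta_a)\ge\kappa$ for all $y$ and $b\ne a$. Let $\mu^\circ$ be an outcome that selects a maximizer of $\Phi_\theta$ in each state $\theta$. It necessarily selects $e_a$ in state $\theta_a$.

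\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Necessity.} Take any information structure and a maximizer $x$ of $\Pi$. Multiplying every $x^k(\tau^k)$ by a garbling $M$ gives a profile with flow $Y^xM$. Hence the outcome of the BWE $x$ is garbling-proof. The functions $y\mapsto\Phi_\theta(yM)$ are Lipschitz, so the set of garbling-proof outcomes is closed for $d$. It therefore contains every fully implementable outcome.

\medskip
\emph{Parameters.} Let $\mu$ be garbling-proof, and let $C_0=1+(2\bar u+1)/\kappa$. Fix an integer $L\ge C_0/p_0$ and put
\[
\eta=\frac{C_0}{L},\qquad\lambda=\frac\eta{p_0}\le1,\qquad h=\frac1{L^2}.
\]
Choose an integer $m$ with $\omega(2/m)\le\kappa h/8$, and let $T=Lm$. Then choose an integer $K$ so large that $\sqrt{|\A|/(mK)}\le\lambda$ and
\[
\alpha:=2T\,\omega\big(\sqrt{|\A|/(mK)}\big)\le\min\{\kappa h/8,\,1/2\}.
\]
Define
\[
\rho=(1-\lambda)\mu+\Big(\lambda\mu^\circ-\eta\sum_a\delta_{(\theta_a,e_a)}\Big).
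\]
The states $\theta_a$ are distinct and $\lambda p(\theta_a)\ge\eta$. So the term in parentheses is a nonnegative combination of point masses at maximizers. Thus $\rho$ is garbling-proof, with mass $1-\eta|\A|$. Write $\Psi=\Psi^\rho$ and $F=F^\rho$.

\medskip
\emph{The information structure.} There are $m$ blocks, indexed by the residues modulo $m$. Each consists of $K$ populations of size $1/(mK)$. The \emph{levels} are the integers $1-m,\dots,T$, and each level belongs to the block of its residue. A block thus has one nonpositive level and $L$ positive ones. The types of a population are the pairs $(t,a)$, where $t$ is a level of its block and $a\in\A$. There are $(L+1)|\A|$ of them.

For $1\le t\le T$, let $q_t=h(T+1-t)$. Within a block these weights sum to at most $LhT=m$. Give the nonpositive level of the block the weight that brings the total to $\eta T=C_0m$. Then
\begin{equation}\label{eq:seed}
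\kappa q_t\ge m(2\bar u+1)\qquad\text{for }t\le0 .
\end{equation}
For $0\le s\le T$, let $J_s=\{s-m+1,\dots,s\}$. This window contains one level of each block. The state and the types are drawn in one of the following ways.
\begin{itemize}
\item \emph{Main event}, of probability $1-\eta|\A|$. The pair $(\theta,y)$ is drawn according to $\rho$, and $s$ is drawn independently and uniformly from $\{1,\dots,T\}$. Each population receives the level of its block in $J_s$, and a recommendation drawn from $y$, independently across populations.
\item \emph{Event $a$}, of probability $\eta$, for each $a\in\A$. The state is $\theta_a$ and all populations are recommended $a$. Independently across populations, each receives level $t$ of its block with probability $q_t/(\eta T)$.
\end{itemize}
The state has law $p$, and every type has positive probability.

Let $x$ be any BWE. Let $M_t$ be the garbling whose row $a$ is the average of $x^k(t,a)$ over the $K$ populations in the block of $t$, and put
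\[
N_s=\frac1m\sum_{t\in J_s}M_t .
\]
Apply Lemma~\ref{le:sampling}, where $\zeta$ records the event and, in the main event, $(\theta,y,s)$. In the main event, $\bar Y=yN_s$. In event $a$, $\bar Y$ is a constant flow $\bar y^a$. Put $V_{ab}=u_b(\bar y^a,\theta_a)$, so that $V_{aa}-V_{ab}\ge\kappa$ for $b\ne a$.

With $\bar Y$ in place of $Y^x$, the payoff \eqref{eq:payoff} of type $(t,a)$ from action $b$ is $1/T$ times the $(a,b)$ entry of
\[
P_t=\sum_{1\le s\le T:\ t\in J_s}F(N_s)+q_tV .
\]
If the $(a,b)$ entry of $M_t$ is positive, then some population uses $b$ at type $(t,a)$. Hence $M_t$ is an $\alpha$-reply to $P_t$, for every level $t$.

\begin{claim}\label{cl:obey}
$M_t=I$ for every level $t$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:obey}]
A level lies in at most $m$ windows, and the entries of $F$ are bounded by $\bar u$ in absolute value. For $t\le0$, \eqref{eq:seed} therefore shows that each diagonal entry of $P_t$ exceeds the other entries of its row by at least $m>\alpha$. So $M_t=I$ for $t\le0$, and $N_0=I$.

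Let $D=\sum_{t=1}^TD(M_t)$. By Lemma~\ref{le:reply},
\begin{equation}\label{eq:shift}
\sum_{t=1}^T\langle P_t,M_t-M_{t-1}\rangle\ge-2\alpha D .
\end{equation}
We bound from above the contributions of $F$ and of $V$ to the left-hand side.

For $s\ge1$, the sum of $M_t-M_{t-1}$ over the positive levels $t\in J_s$ is $M_s-M_{s-m}=m(N_s-N_{s-1})$. The contribution of $F$ is thus
\[
m\sum_{s=1}^T\langle F(N_s),N_s-N_{s-1}\rangle .
\]
For every flow $y$ we have $\|y(N_s-N_{s-1})\|\le2/m$. So each entry of $F$ varies by at most $\omega(2/m)$ on the segment from $N_{s-1}$ to $N_s$. Since $F$ is the gradient of $\Psi$, its contribution is at most
\begin{equation}\label{eq:telescope}
m\big(\Psi(N_T)-\Psi(N_0)\big)+\omega(2/m)\sum_{s=1}^T\|M_s-M_{s-m}\|\ \le\ 4\,\omega(2/m)\,D .
\end{equation}
Here we used $N_0=I$ and the fact that $\rho$ is garbling-proof.

Next, let $\ell_t=\langle V,I-M_t\rangle$. Then $\ell_0=0$ and $\ell_t\ge\kappa D(M_t)$. Summation by parts shows that the contribution of $V$ is
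\begin{equation}\label{eq:bonus}
\sum_{t=1}^Tq_t(\ell_{t-1}-\ell_t)=-h\sum_{t=1}^T\ell_t\le-\kappa hD .
\end{equation}
Combining \eqref{eq:shift}--\eqref{eq:bonus}, we get $\kappa hD\le(4\omega(2/m)+2\alpha)D\le\frac34\kappa hD$. Therefore $D=0$.
\end{proof}

By the claim, every type of every population obeys its recommendation. A BWE exists, so obedience is the unique BWE. Under obedience, the law of $(\theta,\bar Y)$ is $(1-\lambda)\mu+\lambda\mu^\circ$. Lemma~\ref{le:sampling} then gives
\[
d(\mu^x,\mu)\le2\lambda+\sqrt{|\A|/(mK)}\le\frac{3C_0}{p_0L}.
\]
For large $n$, the choice $L=\lfloor n/|\A|\rfloor-1$ proves the theorem.
\end{proof}

The designer's problem under adversarial selection is therefore a linear program over outcomes, with one constraint for each garbling.

\begin{corollary}\label{co:value}
In a potential game with dominance states, for every continuous $\psi\colon\Y\times\Theta\to\R$,
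\[
\sup_\I\ \min_{x\text{ \rm BWE}}\int\psi\,\mathrm d\mu^x=\max\Big\{\int\psi\,\mathrm d\mu:\ \mu\text{ is a garbling-proof outcome}\Big\}.
\]
If $\psi$ is Lipschitz, restricting the designer to $n$ signals lowers the left-hand side by $O(1/n)$.
\end{corollary}

\begin{proof}
The distance $d$ metrizes weak convergence, so the set of garbling-proof outcomes is compact and the integral of $\psi$ is continuous. Every information structure has a BWE with a garbling-proof outcome, which gives one inequality. Theorem~\ref{th:upper}, applied to a maximizer, gives the other inequality and the rate.
\end{proof}

Under concavity the levels are unnecessary. For strictly concave potentials, this is due to \citet[Theorem~5.5]{KST}. Dominance states allow us to implement outcomes, and not only total payoffs, under weak concavity as well.

\begin{proposition}\label{pr:direct}
In a potential game with dominance states in which every $\Phi_\theta$ is concave on $\Y$, every BCWE is directly implementable.
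\end{proposition}

\begin{proof}
Let $\mu$ be a BCWE, let $\lambda\in(0,1)$, and put $\rho=(1-\lambda)\mu+\lambda\mu^\circ$ and $F=F^\rho$. The measure $\mu$ and each atom of $\mu^\circ$ contribute nonnegatively to $F_{aa}(I)-F_{ab}(I)$. The atom at $(\theta_a,e_a)$ contributes at least $\lambda p_0\kappa$ when $b\ne a$.

Draw $(\theta,y)$ from $\rho$, and give $K$ equal populations independent recommendations with law $y$. For a BWE $x$, let $M$ be the garbling whose row $a$ is the average of the $x^k(a)$. By Lemma~\ref{le:sampling}, $M$ is an $\alpha$-reply to $F(M)$, where $\alpha=2\omega(\sqrt{|\A|/K})$. Lemma~\ref{le:reply} and the concavity of $\Psi^\rho$ give
\[
-\alpha D(M)\le\langle F(M),M-I\rangle\le\langle F(I),M-I\rangle\le-\lambda p_0\kappa\,D(M).
\]
For large $K$ this forces $M=I$. The obedient outcome is within $2\lambda+\sqrt{|\A|/K}$ of $\mu$.
\end{proof}

\section{Lower Bounds on the Number of Signals}\label{se:lower}

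\subsection{Games with Additive Shocks}

Let $\Phi$ be continuously differentiable on a neighborhood of $\Y$. A potential game is a \emph{$\Phi$-game} if
\[
\Phi_\theta(y)=\Phi(y)+\langle\xi(\theta),y\rangle\qquad\text{for some }\xi\colon\Theta\to\R^\A .
\]
Thus $\Phi$ describes the externalities, and the state shifts the intrinsic value of each action. Both examples of Section~\ref{se:examples} have this form.

\begin{theorem}\label{th:dichotomy}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ is concave on $\Y$.
\item[(ii)] In every $\Phi$-game with dominance states, every fully implementable outcome is directly implementable.
\item[(iii)] There is an integer $n$ such that every $\Phi$-game with dominance states has at least one outcome that is implementable with $n$ signals.
\end{enumerate}
\end{theorem}

The game that refutes (iii) for a nonconcave $\Phi$ depends on $n$. The next theorem concerns a fixed game. It uses the following topological notion.

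\begin{definition}\label{de:hole}
A nonempty compact set $S\subseteq\Y$ \emph{has a hole} if there is $r>0$ such that every continuous map $f\colon\Y\to\Y$ that fixes each point of $S$ takes a value at distance at least $r$ from $S$.
\end{definition}

Every disconnected compact set has a hole, because $f(\Y)$ is connected and contains $S$. We call $e_a$ a \emph{strict vertex} of $\Phi$ if $\partial\Phi(e_a)/\partial y_a>\partial\Phi(e_a)/\partial y_b$ for all $b\ne a$.

\begin{theorem}\label{th:lower}
Consider a $\Phi$-game with Lipschitz payoffs. Let $S$ be the set of maximizers on $\Y$ of $\bar\Phi=\sum_\theta p(\theta)\Phi_\theta$. Let $y^*\in S$ have full support, and let $\mu$ be the outcome that selects $y^*$ in every state.
\begin{enumerate}
\item[(a)] If $S$ has a hole, there are $c,C>0$ such that $\varepsilon_n(\mu)\ge cn^{-C}$ for all $n$.
\item[(b)] If $S$ contains a strict vertex of $\bar\Phi$, there is $c>0$ such that $\varepsilon_n(\mu)\ge c/n$ for all $n$.
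\end{enumerate}
\end{theorem}

The outcome $\mu$ is garbling-proof. So, with dominance states, its error in case (b) is of order exactly $1/n$. In both cases the target is tied with another maximizer. We do not claim such lower bounds for every outcome, and we do not determine the best exponent in case (a).

The proofs run as follows. If all equilibria nearly maximize the potential, then gradient ascent produces a continuous family of nearly optimal profiles that spans $S$. The flows in this family stay near $S$ with high probability. Because of the hole, some of them must vary substantially on any given event that is not too rare. The signal of a typical player must then be informative within every such event, which requires many signals. The next proposition records the conclusion.

\begin{proposition}\label{pr:barrier}
Let $\Phi^0$ be continuously differentiable near $\Y$, and let $S$ be its set of maximizers on $\Y$. Suppose that a potential game, an information structure with $n$ signals, and a number $\delta>0$ satisfy
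\begin{align}
|\Pi(x)-\E\,\Phi^0(Y^x)|&\le\delta&&\text{for every profile }x,\label{eq:near}\\
\max_X\Pi-\Pi(x)&\le\delta&&\text{for every BWE }x.\label{eq:flat}
\end{align}
\begin{enumerate}
\item[(a)] If $S$ has a hole, then $\delta\ge cn^{-C}$.
\item[(b)] If $S$ contains a strict vertex of $\Phi^0$ and at least one other point, then $\delta\ge c/n$.
\end{enumerate}
The constants $c,C>0$ depend only on $\Phi^0$.
\end{proposition}

\subsection{From Equilibria to Information}

Draw a population $k$ with probability $\gamma^k$, independently of $(\theta,\tau)$. Let $\sigma=(k,\tau^k)$ and write $x(\sigma)=x^k(\tau^k)$. Thus $\sigma$ is the information of a randomly chosen player, and
\begin{equation}\label{eq:player}
\E[x(\sigma)\mid\theta,\tau]=Y^x .
\end{equation}
In this subsection, events are sets of type profiles.

\begin{proof}[Proof of Proposition~\ref{pr:barrier}]
Subtracting a common constant from all potentials, assume that $\max_\Y\Phi^0=0$. Put $W=-\Phi^0$. This function is nonnegative on $\Y$ and vanishes exactly on $S$.

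\begin{claim}\label{cl:family}
There is a continuous map $y\mapsto x[y]$ from $\Y$ to $X$ such that $\E\,W(Y^{x[y]})\le5\delta$ for all $y\in\Y$, and $Y^{x[y]}\equiv y$ for all $y\in S$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:family}]
Let $\hat y$ be the profile in which every type plays $y$. By \eqref{eq:near}, $\Pi(\hat y)\ge-\delta$ for $y\in S$. By \eqref{eq:flat}, every BWE therefore has $\Pi\ge-2\delta$.

Let $v(x)=\operatorname{proj}_X(x+\nabla\Pi(x))-x$, where the projection is Euclidean. The map $v$ is continuous, satisfies $\langle\nabla\Pi(x),v(x)\rangle\ge\|v(x)\|_2^2$, and vanishes only at BWE. By compactness, there is $\nu>0$ such that $\|v\|_2^2\ge\nu$ on $\{\Pi\le-3\delta\}$.

Take a continuous $\chi\colon X\to[0,1]$ that equals $1$ on $\{\Pi\le-4\delta\}$ and $0$ on $\{\Pi\ge-3\delta\}$. For $\lambda\in(0,1]$, the map $G(x)=x+\lambda\chi(x)v(x)$ sends $X$ continuously into itself. If $\lambda$ is small, uniform continuity of $\nabla\Pi$ gives
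\[
\Pi(G(x))\ge\Pi(x)+\lambda\chi(x)\nu/2\qquad\text{for all }x\in X .
\]
Since $\Pi$ is bounded, some iterate $G^j$ maps all of $X$ into $\{\Pi\ge-4\delta\}$. Set $x[y]=G^j(\hat y)$. The bound on $\E\,W$ follows from \eqref{eq:near}. For $y\in S$, the profile $\hat y$ is fixed by $G$.
\end{proof}

\emph{Part (a).} Let $r$ be as in Definition~\ref{de:hole}. Choose $w>0$ such that $W(y)\ge w$ whenever $\dist(y,S)\ge r/4$. Then
\begin{equation}\label{eq:dist}
\dist(y,S)\le\frac r4+\frac{2W(y)}w\qquad\text{for all }y\in\Y .
\end{equation}
Put $q=40\delta/(wr)$ and $\beta=r/(4|\A|)$.

\begin{claim}\label{cl:split}
For every event $H$ with $\PP(H)\ge q$, there is a function $B$ of $\tau$, with values in $\{0,1\}$, such that $\MI(B;\sigma\mid H)\ge2\beta^2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:split}]
The map $y\mapsto\E[Y^{x[y]}\mid H]$ is continuous and fixes each point of $S$. Hence some profile $x=x[y]$ has a conditional mean $\bar y=\E[Y^x\mid H]$ with $\dist(\bar y,S)\ge r$. On the other hand, $\E[W(Y^x)\mid H]\le5\delta/q=wr/8$. So \eqref{eq:dist} gives $\E[\dist(Y^x,S)\mid H]\le r/2$.

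It follows that $\E[\|Y^x-\bar y\|\mid H]\ge r/2$. Since $Y^x-\bar y$ has conditional mean zero, some action $a$ satisfies $\E[(Y^x_a-\bar y_a)^+\mid H]\ge\beta$. Let $B=\ind\{Y^x_a>\bar y_a\}$. By \eqref{eq:player},
\[
\operatorname{Cov}\big(B,x_a(\sigma)\mid H\big)=\E\big[B\,(Y^x_a-\bar y_a)\mid H\big]\ge\beta .
\]
The function $Bx_a(\sigma)$ takes values in $[0,1]$. So, conditionally on $H$, the law of $(B,\sigma)$ is at total variation distance at least $\beta$ from the product of its marginals. Pinsker's inequality gives the claim.
\end{proof}

Let $\mathcal P_0$ be the trivial partition of the type profiles. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by splitting every cell of probability at least $q$ in two, according to Claim~\ref{cl:split}. The partition $\mathcal P_j$ has at most $2^j$ cells. If $2^jq\le1/2$, the cells that are split therefore have total probability at least $1/2$, and the chain rule gives
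\[
\MI(\mathcal P_{j+1};\sigma)\ge\MI(\mathcal P_j;\sigma)+\beta^2 .
\]
Since $k$ is independent of $\tau$, we also have $\MI(\mathcal P_j;\sigma)=\MI(\mathcal P_j;\tau^k\mid k)\le\ln n$ for every $j$. Thus $\ln n\ge\beta^2(\log_2(1/q)-1)$, that is,
\[
\delta\ge\frac{wr}{80}\,n^{-(\ln2)/\beta^2}.
\]

\medskip
\emph{Part (b).} Let $e_a\in S$ be a strict vertex, and let $y'$ be another point of $S$. By continuity of the gradient, there are $r,w>0$ such that $W(y)\ge w(1-y_a)$ whenever $1-y_a\le r$. Necessarily $r<1-y'_a\le1$. For $\lambda\in[0,1]$, put
\[
x_\lambda=x[(1-\lambda)e_a+\lambda y'],\qquad Z_\lambda=1-Y^{x_\lambda}_a .
\]
For each type profile, $Z_\lambda$ is continuous in $\lambda$, with $Z_0=0$ and $Z_1>r$. With $\delta'=5\delta/w$, Claim~\ref{cl:family} gives
\begin{equation}\label{eq:leak}
\E\big[Z_\lambda\ind\{Z_\lambda\le r\}\big]\le\delta'\qquad\text{for all }\lambda .
\end{equation}
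We show that $\delta'\ge r^2/(20n)$. Put $q=4\delta'/r$. If $q>1/2$ the inequality is immediate, so assume $q\le1/2$.

We first cut most of the probability space into small events. Let $R_0$ be the set of all type profiles. As long as $\PP(R_{j-1})\ge q$, let $\lambda_j$ be the smallest $\lambda$ such that $\PP(R_{j-1}\cap\{Z_\lambda\ge r\})\ge q$. The set of such $\lambda$ is closed, contains $1$, and does not contain $0$. Define
\[
H_j=R_{j-1}\cap\{Z_{\lambda_j}\ge r\},\qquad R_j=R_{j-1}\setminus H_j .
\]
By continuity and minimality, $\PP(R_{j-1}\cap\{Z_{\lambda_j}>r\})<q$. By \eqref{eq:leak}, $\PP(Z_{\lambda_j}=r)\le\delta'/r$. Hence
\begin{equation}\label{eq:cells}
q\le\PP(H_j)\le5\delta'/r .
\end{equation}
The process stops after $N\le1/q$ steps, and $\sum_j\PP(H_j)\ge1-q\ge1/2$.

We now show that a random player can often guess which $H_j$ has occurred. Let $f_j(\sigma)$ be the share that does not choose $a$ at $\sigma$ under $x_{\lambda_j}$, and let
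\[
g_j=\Big(f_j-\sum_{i<j}f_i\Big)^+ .
\]
Each $g_j$ is at most the $j$-th increment of the running maximum of $0,f_1,f_2,\dots$, so $\sum_jg_j\le1$. We have $Z_{\lambda_j}\ge r$ on $H_j$, and $Z_{\lambda_i}<r$ on $R_i$, which contains $H_j$ for all $j>i$. Using \eqref{eq:player} and \eqref{eq:leak},
\[
\sum_j\E[\ind_{H_j}g_j(\sigma)]\ \ge\ \sum_j\E[\ind_{H_j}Z_{\lambda_j}]-\sum_i\E[\ind_{R_i}Z_{\lambda_i}]\ \ge\ \frac r2-N\delta'\ \ge\ \frac r4 .
\]
But each population has at most $n$ types, so \eqref{eq:cells} gives
\[
\sum_j\E[\ind_{H_j}g_j(\sigma)]=\sum_k\gamma^k\sum_{t\in\mathcal T^k}\sum_jg_j(k,t)\,\PP\big(H_j\cap\{\tau^k=t\}\big)\le\frac{5n\delta'}r .
\]
Therefore $\delta'\ge r^2/(20n)$.
\end{proof}

\subsection{Proofs of the Theorems}

The next lemma connects holes with the failure of concavity. It uses the theorem of \citet{EM}: an upper hemicontinuous correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its values are nonempty, compact, and acyclic in rational \v Cech homology. A similar use of fixed points is classical in the study of nearest-point maps \citep[see][]{Vla}.

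\begin{lemma}\label{le:hole}
If $\Phi$ is continuous and not concave on $\Y$, there is $\xi\in\R^\A$ such that the set $S(\xi)$ of maximizers of $\Phi(y)+\langle\xi,y\rangle$ on $\Y$ has a hole.
\end{lemma}

\begin{proof}
Suppose that no $S(\xi)$ has a hole. For each neighborhood of $S(\xi)$, there is then a continuous map $f$ from $\Y$ into that neighborhood that fixes each point of $S(\xi)$. For any $y^0\in\Y$, the homotopy $(y,\lambda)\mapsto f((1-\lambda)y+\lambda y^0)$ contracts $S(\xi)$ within the neighborhood. A compact set that is contractible in each of its neighborhoods is acyclic, by the continuity of \v Cech homology.

Let $z=\lambda z^1+(1-\lambda)z^2$, with $z^1,z^2\in\Y$ and $\lambda\in[0,1]$. For $R>0$, the correspondence $y\mapsto S(R(z-y))$ is upper hemicontinuous by the maximum theorem, so it has a fixed point $y_R$. By definition,
\[
\Phi(z^i)\le\Phi(y_R)+R\,\langle z-y_R,\,y_R-z^i\rangle,\qquad i=1,2 .
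\]
Averaging these inequalities gives
\[
\lambda\Phi(z^1)+(1-\lambda)\Phi(z^2)\le\Phi(y_R)-R\,\|z-y_R\|_2^2 .
\]
As $\Phi$ is bounded, $y_R\to z$ when $R\to\infty$. The left-hand side is therefore at most $\Phi(z)$, and $\Phi$ is concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
Fully implementable outcomes are garbling-proof, hence BCWE. So (i) implies (ii) by Proposition~\ref{pr:direct}. The outcome $\mu^\circ$ is always fully implementable by Theorem~\ref{th:upper}. So (ii) implies (iii), with $n=|\A|$.

Suppose that $\Phi$ is not concave, and fix $n$. By Lemma~\ref{le:hole}, the set of maximizers of some $\Phi^0=\Phi+\langle\xi^0,\cdot\rangle$ has a hole. Take $0<\delta<cn^{-C}$, with the constants of Proposition~\ref{pr:barrier}(a).

Consider the $\Phi$-game with one state whose potential is $\Phi^0$ and, for each action $a$, a state $\theta_a$ in which $\xi(\theta_a)$ is a multiple of $e_a$ large enough to make $a$ dominant. Give the states $\theta_a$ positive probabilities so small that
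\begin{equation}\label{eq:open}
\sum_\theta p(\theta)\max_{y\in\Y}|\Phi_\theta(y)-\Phi^0(y)|<\delta .
\end{equation}
Then \eqref{eq:near} holds for every information structure. Suppose that some outcome were implementable with $n$ signals. Some structure with $n$ signals would then have all its BWE outcomes within $\delta/(2\bar u)$ of that outcome, so their expected potentials would differ by at most $\delta$. Since a maximizer of $\Pi$ is a BWE, \eqref{eq:flat} would hold. This contradicts Proposition~\ref{pr:barrier}(a), so (iii) fails.
\end{proof}

This argument applies to every potential game that satisfies \eqref{eq:open}. For each $n$, the failure of implementation with $n$ signals thus survives small perturbations of the prior and of the potentials.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\varepsilon>\varepsilon_n(\mu)$, and a structure with $n$ signals whose BWE outcomes are all within $\varepsilon$ of $\mu$. The test function $\|y-y^*\|$ shows that
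\[
\E\|Y^x-y^*\|\le\varepsilon\qquad\text{for every BWE }x .
\]
We verify the assumptions of Proposition~\ref{pr:barrier} for $\Phi^0=\bar\Phi$, with $\delta$ proportional to $\varepsilon$. Every BWE has $|\Pi(x)-\bar\Phi(y^*)|\le\bar u\varepsilon$, so \eqref{eq:flat} holds as soon as $\delta\ge2\bar u\varepsilon$.

For \eqref{eq:near}, we show that the signals say little about the shocks. Fix a BWE $x$. Let $u=(u_a)_a$, let $U(\sigma)=\E[u(Y^x,\theta)\mid\sigma]$, and let $\Lambda(\sigma)$ be the difference between the largest and the smallest coordinate of $U(\sigma)$. Put $y_0=\min_ay^*_a>0$. Since $x(\sigma)$ is supported on the largest coordinates of $U(\sigma)$, \eqref{eq:player} gives
\[
y_0\,\E\Lambda(\sigma)\le\E\langle x(\sigma)-y^*,U(\sigma)\rangle=\E\langle Y^x-y^*,u(Y^x,\theta)\rangle\le\bar u\varepsilon .
\]
For an arbitrary profile $x'$, it follows that
\begin{equation}\label{eq:uninformative}
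\big|\E\langle Y^{x'}-y^*,u(Y^x,\theta)\rangle\big|=\big|\E\langle x'(\sigma)-y^*,U(\sigma)\rangle\big|\le\E\Lambda(\sigma)\le\frac{\bar u\varepsilon}{y_0}.
\end{equation}

Write $u(y,\theta)=\nabla\bar\Phi(y)+\tilde\xi(\theta)$, where $\tilde\xi=\xi-\E\xi$. The coordinates of $\nabla\bar\Phi(y^*)$ are all equal, because $y^*$ is a maximizer with full support. If $\ell$ is a Lipschitz constant of the payoffs, we therefore have
\[
\big|\E\langle Y^{x'}-y^*,\nabla\bar\Phi(Y^x)\rangle\big|\le2\ell\varepsilon .
\]
Together with \eqref{eq:uninformative} and $\E\tilde\xi=0$, this yields
\[
\big|\Pi(x')-\E\,\bar\Phi(Y^{x'})\big|=\big|\E\langle Y^{x'}-y^*,\tilde\xi(\theta)\rangle\big|\le\Big(\frac{\bar u}{y_0}+2\ell\Big)\varepsilon .
\]
Thus \eqref{eq:near} and \eqref{eq:flat} hold with $\delta=(1+2\bar u+\bar u/y_0+2\ell)\varepsilon$. In case (b), $y^*$ differs from the strict vertex because it has full support. Both bounds now follow from Proposition~\ref{pr:barrier} by letting $\varepsilon$ decrease to $\varepsilon_n(\mu)$.
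\end{proof}

\appendix
\section{List of Symbols and Acronyms}

\begin{tabular}{ll}
$\A$, $\Y$, $\Theta$, $p$ & actions, flows, states, prior\\
$\Phi_\theta$, $u_a$ & potential in state $\theta$, payoff of action $a$\\
$\bar u$, $\omega$, $\kappa$ & payoff bound, modulus of continuity, dominance margin\\
$x$, $Y^x$, $\mu^x$, $\Pi(x)$ & a profile, its flow, its outcome, its expected potential\\
$\varepsilon_n(\mu)$ & error with $n$ signals\\
$M$, $D(M)$ & a garbling, half its distance from the identity\\
$\Psi^\rho$, $F^\rho$ & expected potential after garbling, and its gradient\\
$\mu^\circ$ & an outcome that maximizes the potential in every state\\
$\sigma$ & population and type of a random player\\
BCWE & Bayes correlated Wardrop equilibrium\\
BWE & Bayesian Wardrop equilibrium
\end{tabular}

\end{document}
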